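# Optimal Orthogonal Projections of High-Dimensional Polygonal Curves: A Cube-Root Law for the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the Fréchet distance between polygonal curves survives an orthogonal projection when the subspace is the best one for the given input. For two curves with $m$ vertices in $\mathbb R^d$ and any target dimension $\log_2(2m)\le t\le\min\{d,m\}$, we show that the best subspace loses a factor of
$$\Theta\Big(\min\big\{(d/t)^{1/2},\,(m/t)^{1/3}\big\}\Big)$$
in the worst case. Known random projection results only give $(m/t)^{1/2}$ in place of the second term. For sets of $n$ curves and $t\ge\log_2(nm)$ we determine the loss up to a factor of $O(\log n)$, and we give a randomized algorithm that attains the upper bound. We also show that for any two curves some line retains a $1/(3m)$ fraction of their distance, which is optimal up to the constant. None of the bounds restricts the edge lengths or the shape of the curves.

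## 1 Introduction

A multivariate time-series with $d$ attributes and $m$ measurements can be read as a polygonal curve with $m$ vertices in $\mathbb R^d$. The Fréchet distance compares two such curves after aligning their speeds optimally. When $d$ is large, it is common to project the data first onto a subspace that is fitted to the input, for instance by principal component analysis (PCA). An orthogonal projection never increases a distance, even for a query curve that was unknown when the subspace was chosen. Projected distances can therefore be used to discard candidates safely. Rescaled random projections do not have this property.

Meintrup, Munteanu and Rohde (2019) introduced Johnson-Lindenstrauss embeddings for polygonal curves and observed in their experiments that PCA preserves the Fréchet distance poorly. It is easy to make PCA fail. For an orthonormal basis $b_1,b_2,\dots$, consider the two curves with vertices $b_1,-b_1,\dots,b_t,-b_t,\pm b_{t+1}$. Their top $t$ principal components do not distinguish them at all. However, the single direction $b_{t+1}$ preserves their distance exactly, so here PCA has merely picked the wrong subspace. This leads to our question:

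*How much of the Fréchet distance does the best $t$-dimensional subspace retain?*

For two points, or for two curves with a fixed alignment, one dimension retains everything. The difficulty is that every projection comes with its own optimal alignment. Equivalently, suppose that every $t$-dimensional view of two time-series can be aligned with small error. How well can the complete time-series be aligned?

Existing results give a first answer. A random subspace of the span of the vertices, of dimension $t\in\Omega(\log m)$, loses a factor of $O(\sqrt{m/t})$. We show in Theorem 12 that a subspace adapted to the curves loses only $O((m/t)^{1/3})$, and in Theorem 16 that no subspace does better in the worst case.

This has two consequences, already for a single pair of curves. A constant loss requires $\Omega(\min\{d,m\})$ dimensions, whichever method selects the subspace, whereas a rescaled random projection needs $O(\log m)$. Also, looking at the data improves the worst-case order of the loss exactly when $d\gg m^{2/3}t^{1/3}$.

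The upper bound is the main part of the work. It rests on a dichotomy. The points that are approached by many parts of a curve all lie near one subspace of moderate dimension. At each of the other points, a linear map of small norm determines the alignment almost uniquely. Alignments from different projections can be glued together at points of the second kind.

**Our contributions** We study data-dependent orthogonal projections under the continuous Fréchet distance. Specifically,

1) we determine the worst-case loss of the best subspace for two curves up to a constant factor, for $t\ge\log_2(2m)$,

2) we extend this to $n$ curves and $t\ge\log_2(nm)$, up to a factor of $O(\log n)$,

3) we give a randomized algorithm that finds such a subspace in time polynomial in $n$, $m$, $d$ and the logarithm of the aspect ratio,

4) and we show that the worst-case loss of the best line for two curves is $\Theta(m)$, in every dimension $d\ge2$.

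For $2\le t\ll\log m$ our bounds do not match. For two curves and $t\ge3$ they differ by a factor of $O(m^{2/(t-2)})$.

### 1.1 Related work

**Random projections for curves** Meintrup et al. (2019) showed that $O(\varepsilon^{-2}\log(nm))$ dimensions preserve the Fréchet distances of $n$ curves up to a multiplicative and an additive error. Psarros and Rohde (2023) removed the additive error. Ebbens, Lu and Munteanu (2026) gave a simpler and more general proof, which embeds one subspace for each pair of edges. We use their argument in Lemma 11. Munteanu et al. (2026) constructed terminal embeddings, which also handle query curves. These works allow maps that expand distances. For orthogonal projections, the random projection bounds yield a loss of $O(\sqrt{\min\{d,nm\}/t})$, which is the best earlier bound that we know of.

**Projections onto lines** The closest work is by Driemel and Krivošija (2018). For $c$-packed curves in at most five dimensions, they showed that a random line loses a factor of $O(cm)$ of the discrete Fréchet distance with constant probability. They also constructed star-shaped planar curves for which every line loses $\Omega(m)$, in the discrete and the continuous case. Our lower bounds are high-dimensional versions of their stars. Theorem 14 matches their lower bound for arbitrary curves.

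**Lower bounding and sliced distances** Non-expanding feature maps are a basic tool in time-series indexing, cf. Faloutsos, Ranganathan and Manolopoulos (1994). Maximizing a distance over projections is well studied for Wasserstein distances, cf. Paty and Cuturi (2019) and Zighem (2026). In that terminology, we compare the Fréchet distance with its projection-robust and max-sliced variants.

**Techniques** We borrow several standard ideas. Lemma 6 selects points by a local search on volumes, as for the barycentric spanners of Awerbuch and Kleinberg (2008), and uses the negative second moment identity, cf. Tao and Vu (2010). Lemma 7 uses the covering argument behind the Hardy-Littlewood maximal inequality. Lemma 10 adapts the girth argument for greedy spanners of Althöfer et al. (1993). Theorem 14 starts from the fact that close curves have similar lengths, cf. Cohen-Steiner and Edelsbrunner (2007).

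## 2 Linear Certificates for Polygonal Curves

We first fix notation. The proofs of all statements are in Appendix A.

**Definition 1** (polygonal curve). A polygonal curve with $m$ vertices is a continuous map $\tau\colon[0,1]\to\mathbb R^d$ with a subdivision of $[0,1]$ into $m-1$ closed intervals on which $\tau$ is affine. The restrictions to these intervals are its edges, and their endpoints are its vertices. Vertices may be repeated or collinear. For a linear map $A$ we write $A\tau:=A\circ\tau$.

**Definition 2** (continuous Fréchet distance). Let $\mathcal H$ be the set of increasing bijections of $[0,1]$. With $\|\cdot\|$ the Euclidean norm,
$$d_F(\tau,\sigma):=\inf_{h\in\mathcal H}\max_{s\in[0,1]}\|\tau(s)-\sigma(h(s))\|.$$

We use three standard facts. The function $d_F$ is a pseudometric. It does not change if either curve is allowed to pause. The distance between two concatenations is at most the largest distance between corresponding pieces.

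All subspaces are linear, and $\Pi_U$ is the orthogonal projection onto $U$. We write $\|A\|$ for the operator norm and $\|A\|_{HS}$ for the Frobenius norm. All implicit constants are absolute.

**Definition 3** (loss). The loss of a subspace $U$ on a set $T$ of curves is the least $\lambda\ge1$ such that
$$d_F(\tau,\sigma)\le\lambda\cdot d_F(\Pi_U\tau,\Pi_U\sigma)\qquad\text{for all }\tau,\sigma\in T,$$
or $\infty$ if there is no such $\lambda$. We set
$$\Lambda(n,m,d,t):=\sup_T\ \inf_{\dim U\le t}\ (\text{loss of }U\text{ on }T),$$
where $T$ ranges over the sets of at most $n$ polygonal curves in $\mathbb R^d$ with at most $m$ vertices each.

Other non-expanding linear maps cannot do better. If $\|A\|\le1$ and $U$ is the row space of $A$, then $\|Av\|\le\|\Pi_Uv\|$ for all $v$.

In this section we ignore the rank. We look for a linear map of small operator norm and small Frobenius norm under which two given curves stay far apart. Fix curves $\tau,\sigma$ with at most $m$ vertices and an integer $K$ with $1\le K\le m^{1/3}$.

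**Definition 4** (weight, good alignment). The weight of a linear map $A$ on $\mathbb R^d$ is
$$\omega(A):=\max\Big\{\frac{\|A\|^2}{K^2},\ \frac{\|A\|_{HS}^2}{m/K}\Big\}.$$
We call $h\in\mathcal H$ *$A$-good* if $\|A(\tau(s)-\sigma(h(s)))\|\le1$ for all $s$.

We write $(A,B)$ for the stacked map $v\mapsto(Av,Bv)$. Its weight is at most $\omega(A)+\omega(B)$, and an $(A,B)$-good alignment is both $A$-good and $B$-good. Constant weight suffices to observe $m/K$ directions with precision $1$, or a few directions with precision $1/K$.

**Definition 5** (crowded and sparse points). Split the edges of $\sigma$ into at most $\lceil m/K\rceil$ *blocks* of at most $K$ edges. For each edge $e$, let $L_e$ be the linear span of its endpoints. For each block $B$, let $L_B:=\sum_{e\in B}L_e$. A point is *crowded* if it is within distance $4$ of at least $K$ of the subspaces $L_e$ and $L_B$, counted with multiplicity. Otherwise it is *sparse*.

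One subspace accounts for all crowded points.

**Lemma 6.** *There is a subspace $W$ of dimension at most $8m/K$ such that every crowded point of $\tau$ is within distance $12$ of $W$.*

Around a sparse point, we can isolate a few edges of $\sigma$ from all the others.

**Lemma 7.** *Let $x$ be sparse. There are linear maps $P_x,D_x$ with $\omega(P_x)\le4$ and $\omega(D_x)\le474$, and a set of fewer than $K$ edges of $\sigma$, called inner edges, with the following properties.*

*(i) If a point $z$ of $\sigma$ satisfies $\|P_x(z-x)\|\le4$, then $\|z-x\|=\|P_x(z-x)\|$.*

*(ii) Every edge of $\sigma$ within distance $1$ of $x$ is inner.*

*(iii) Let $z$ be the point of an inner edge that is closest to $x$, and let $z'$ lie on an edge $e'$ of $\sigma$. If $\|P_x(z-z')\|\le2$ and $\|D_x(z-z')\|\le2$, then $\|z'-x\|\le4$ and $e'$ is inner.*

Now suppose that two good alignments disagree substantially at a sparse point of $\tau$. Composing one with the inverse of the other shifts $\sigma$ along itself. We can iterate this shift, and by (iii) it keeps producing new inner edges. If one suitable direction is observed with precision $1/K$, we obtain $K$ distinct inner edges, which is impossible. This is the idea behind the next lemma.

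**Lemma 8.** *Let $\tau(s)$ be sparse. There are a linear map $A_s$ with $\omega(A_s)\le480$ and a non-empty closed interval $I_s\subseteq[0,1]$ with $\operatorname{diam}\sigma(I_s)\le14$, such that $h(s)\in I_s$ for every $A_s$-good $h$.*

Lemma 8 lets us cut both curves into corresponding pieces, and Lemma 6 handles each piece. Since the Fréchet distance is a maximum, a certificate has to pay for only one piece and its two ends.

**Theorem 9.** *Let $\tau,\sigma$ be polygonal curves with at most $m$ vertices, and let $1\le K\le m^{1/3}$ be an integer. There is a linear map $A$ with*
$$\|A\|\in O(K),\qquad\|A\|_{HS}\in O\big(\sqrt{m/K}\big),\qquad d_F(A\tau,A\sigma)\ge d_F(\tau,\sigma).$$

## 3 Subspace Selection under the Fréchet Distance

For $n$ curves, stacking one certificate for each pair would be wasteful. At the cost of a logarithmic factor, $2n$ certificates suffice.

**Lemma 10.** *Let $T$ be a set of at most $n$ polygonal curves with at most $m$ vertices, where $n\ge2$, and let $1\le K\le m^{1/3}$ be an integer. There is a linear map $A$ with $\|A\|\in O(K\log n)$ and $\|A\|_{HS}\in O(\sqrt{nm/K}\,\log n)$, such that $d_F(A\tau,A\sigma)\ge d_F(\tau,\sigma)$ for all $\tau,\sigma\in T$.*

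To turn a certificate $A$ into a subspace, we sample $t$ Gaussian directions with covariance $A^\top A$.

**Lemma 11.** *Let $T$ be as above, let $A$ be a linear map, and let $t\ge3$. Let $G$ be a standard Gaussian matrix with $t$ rows, and let $U$ be the row space of $GA$. With probability at least $1/4$, all $\tau,\sigma\in T$ satisfy*
$$d_F(A\tau,A\sigma)\le O\Big((nm)^{2/(t-2)}\Big(\|A\|+\frac{\|A\|_{HS}}{\sqrt t}\Big)\Big)\cdot d_F(\Pi_U\tau,\Pi_U\sigma).$$

It remains to balance $K$ against $\sqrt{nm/(Kt)}$. For given $m$ and $t$, define
$$\beta(n):=m^{1/3}\max\big\{(n/t)^{1/3},\,(n/t)^{1/2}\big\}.$$

**Theorem 12.** *For $n\ge2$, $m\ge3$ and $3\le t\le\min\{d,nm\}$,*
$$\Lambda(n,m,d,t)\in O\Big((nm)^{2/(t-2)}\min\big\{\sqrt{d/t},\ \beta(n)\log n\big\}\Big).$$
*If $t\ge\log_2(nm)$, the factor $(nm)^{2/(t-2)}$ is at most $64$.*

The proof is constructive. Let the aspect ratio $\Phi$ be the largest norm of a vertex in $T$, divided by the smallest positive Fréchet distance in $T$.

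**Corollary 13.** *There is a randomized algorithm that, with probability at least $1/4$, returns a subspace of dimension at most $t$ whose loss on $T$ obeys the bound of Theorem 12. On a real RAM with square roots and Gaussian samples, its running time is polynomial in $n$, $m$, $d$ and $\log(2+\Phi)$.*

Lemma 11 does not apply to lines. For these we use a different argument, in which the length of the projected curve serves as a clock.

**Theorem 14.** *Any two polygonal curves $\tau,\sigma$ in $\mathbb R^d$ with at most $m$ vertices satisfy*
$$d_F(\tau,\sigma)\le3m\cdot\sup_{\|\theta\|=1}d_F\big(\langle\theta,\tau\rangle,\langle\theta,\sigma\rangle\big).$$

## 4 Lower Bounds for Polygonal Curves

Following Driemel and Krivošija (2018), we use two stars, one of which has an additional spike. If the spikes turn slowly, the surplus can be passed along the curve until it reaches a spike that the projection has made short.

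**Lemma 15.** *Let $v_1,\dots,v_r$ be unit vectors. Let $\tau$ have the vertices $0,v_1,0,v_2,\dots,0,v_r,0$, and let $\sigma$ be the same curve without its last spike. Then $d_F(\tau,\sigma)\ge1/2$, while every linear map $A$ satisfies*
$$d_F(A\tau,A\sigma)\le\max\Big\{\min_{i\le r}\|Av_i\|,\ \max_{i<r}\|A(v_{i+1}-v_i)\|\Big\}.$$

With $m$ vertices, the spikes can visit $k$ orthogonal directions in steps of length $O(k/m)$. Every $t$-dimensional projection shortens one of these directions to at most $\sqrt{t/k}$. The two quantities are balanced at $k=m^{2/3}t^{1/3}$, which gives the cube root.

**Theorem 16.** *For $n\ge2$, $m\ge3$ and $1\le t\le\min\{d,nm\}$,*
$$\Lambda(n,m,d,t)\in\Omega\Big(\min\big\{\sqrt{d/t},\ \beta(n)\big\}\Big).$$
*Moreover, $\Lambda(2,m,d,t)\in\Omega(m^{1/t})$ for $t\in\{1,2\}$ and $d>t$.*

The case $t=1$ of the last statement is due to Driemel and Krivošija. Theorems 12, 14 and 16 together give the following answer to our question.

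**Corollary 17.** *Let $m\ge3$. For $\log_2(2m)\le t\le\min\{d,m\}$,*
$$\Lambda(2,m,d,t)\in\Theta\Big(\min\big\{(d/t)^{1/2},\,(m/t)^{1/3}\big\}\Big).$$
*For $d\ge2$, we have $\Lambda(2,m,d,1)\in\Theta(m)$.*

We leave open whether the factor $\log n$ in Theorem 12 is needed, and whether the loss for two curves, constant $t$ and large $d$ is $m^{1/\min\{t,3\}+o(1)}$.

## A Omitted material

**Proof of Lemma 6.** Let $X$ be the set of crowded points of $\tau$, and let $R\ge1$ bound their norms. Starting from the empty list, we maintain linearly independent points $x_1,\dots,x_k\in X$. We apply the following steps as long as possible.

- If a point of $X$ has distance more than $12$ from the span of the list, add it.
- If a listed point has distance less than $8$ from the span of the others, remove it.

Consider the volume of the parallelepiped spanned by the list, divided by $10^k$. This quantity starts at $1$, never exceeds $R^d$, and grows by a factor of at least $6/5$ in each step. Hence the process stops after $O(d\log(2R))$ steps. Let $W$ be the span of the final list. All of $X$ is within distance $12$ of $W$, so it remains to bound $k$.

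Let $L$ be any subspace, and suppose that $q\ge1$ listed points are within distance $4$ of $L$. We claim that $q\le2\dim L$.

Let $Y$ be the matrix with these points as columns, and let $Y^+:=(Y^\top Y)^{-1}Y^\top$. The norm of the $i$-th row of $Y^+$ is the reciprocal of the distance from the $i$-th column of $Y$ to the span of the other columns. Thus $\|Y^+\|_{HS}\le\sqrt q/8$. The matrix $E:=Y-\Pi_LY$ satisfies $\|E\|_{HS}\le4\sqrt q$.

Let $Q$ be the orthogonal projection of $\mathbb R^q$ onto the kernel of $\Pi_LY$. Then $Y^+EQ=Y^+YQ=Q$, and therefore
$$q-\dim L\le\operatorname{tr}Q=\operatorname{tr}(Y^+EQ)\le\|Y^+\|_{HS}\,\|E\|_{HS}\le q/2.$$
This proves the claim.

The dimensions of the subspaces in Definition 5 sum to at most $4m$. Every listed point is within distance $4$ of at least $K$ of them. Double counting gives $kK\le8m$. ∎

**Proof of Lemma 7.** *The map $P_x$.* Call a block $B$ *near* if $\operatorname{dist}(x,L_B)\le4$, and *far* otherwise. There are fewer than $K$ near blocks. Let $U_x$ be spanned by $x$, by the subspaces $L_B$ of the near blocks, and by the vectors $x-\Pi_{L_B}x$ of the far blocks. Since $K^2\le m/K$,
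$$\dim U_x\le1+2K(K-1)+\lceil m/K\rceil\le4m/K.$$
Hence $P_x:=\Pi_{U_x}$ has weight at most $4$.

Let $z$ lie on an edge of a far block $B$. The unit vector $w$ in the direction of $x-\Pi_{L_B}x$ belongs to $U_x$ and is orthogonal to $z$. Thus
$$\|P_x(x-z)\|\ge\langle w,x-z\rangle=\operatorname{dist}(x,L_B)>4.$$
So a point $z$ as in (i) lies on an edge of a near block. Then $z-x\in U_x$, which proves (i).

*The inner edges.* Let $r_e:=\operatorname{dist}(x,e)$, and let $\mathcal E$ be the set of edges with $r_e\le4$. As $x$ is sparse, $|\mathcal E|<K$. We claim that there is a $\rho\in[1,2]$ such that, for every integer $j\ge1$, fewer than $j$ edges $e\in\mathcal E$ satisfy $|r_e-\rho|<j/(4K)$.

Otherwise $[1,2]$ is covered by open intervals $J$, each of which contains $r_e$ for at least $2K|J|$ edges of $\mathcal E$, where $|J|$ is the length. In a minimal finite subcover, every real number lies in at most two intervals. Summing over this subcover gives $2|\mathcal E|\ge2K$, a contradiction.

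Order $\mathcal E$ as $e_1,e_2,\dots$ by non-decreasing $|r_e-\rho|$. The claim gives
$$|r_{e_j}-\rho|\ge\frac{j}{4K}\qquad\text{for all }j.\tag{I}$$
In particular, no $r_e$ equals $\rho$. Call an edge $e$ *inner* if $r_e<\rho$. There are fewer than $K$ inner edges, and (ii) holds.

*The map $D_x$.* Let $V_0:=\{0\}$ and $V_j:=L_{e_1}+\dots+L_{e_j}$. Define
$$D_x:=\sum_{j=1}^{|\mathcal E|}\frac{12K}{j}\big(\Pi_{V_j}-\Pi_{V_{j-1}}\big).$$
The differences in this sum project onto mutually orthogonal subspaces of dimension at most $2$. Hence $\|D_x\|\le12K$ and
$$\|D_x\|_{HS}^2\le288K^2\cdot\frac{\pi^2}{6}\le474\,m/K,$$
so $\omega(D_x)\le474$. Moreover,
$$\|D_xv\|\ge\frac{12K}{j}\|v\|\qquad\text{for }v\in V_j.\tag{II}$$

Now let $z,z',e'$ be as in (iii), and let $e$ be the inner edge of $z$. We have $\|z-x\|=r_e<2$, so $\|P_x(z'-x)\|\le4$. By (i), $\|z'-x\|\le4$, and thus $e'\in\mathcal E$.

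Suppose that $e'$ is not inner, and let $j$ be the larger of the indices of $e$ and $e'$. By (I),
$$\|z-z'\|\ge\|z'-x\|-\|z-x\|\ge(r_{e'}-\rho)+(\rho-r_e)\ge\frac{j}{4K}.$$
Since $z-z'\in V_j$, (II) yields $\|D_x(z-z')\|\ge3$, a contradiction. ∎

**Proof of Lemma 8.** Let $x:=\tau(s)$. By Lemma 7(i), every $P_x$-good $h$ satisfies
$$\|\sigma(h(s))-x\|\le1.\tag{III}$$
For a parameter $y$ with $\|\sigma(y)-x\|\ge7$, let $w_y$ be the unit vector in the direction of $\sigma(y)-x$. Define $f_y(v):=K\langle w_y,v\rangle$. This map has weight $1$.

*Claim. Either all $(P_x,D_x,f_y)$-good alignments satisfy $h(s)<y$, or all satisfy $h(s)>y$.*

By (III), none satisfies $h(s)=y$. Suppose that two of them satisfy $h(s)<y<h'(s)$, and let $g:=h'\circ h^{-1}\in\mathcal H$. The triangle inequality through $\tau(h^{-1}(u))$ gives
$$\|A(\sigma(g(u))-\sigma(u))\|\le2\qquad\text{for all }u\in[0,1]\text{ and }A\in\{P_x,D_x,f_y\}.\tag{IV}$$

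Let $y_j:=g^j(y)$ for $j\in\mathbb Z$, and let $u_0:=h(s)$. From $u_0<y<g(u_0)$ we get $y_{-1}<u_0<y_0$. In particular, the sequence $(y_j)$ is increasing. Applying (IV) to $f_y$ repeatedly, we obtain
$$\|\sigma(y_j)-x\|\ge\langle w_y,\sigma(y_j)-x\rangle\ge7-\frac{2|j|}{K}\ge5\qquad\text{for }|j|\le K.\tag{V}$$

We show by induction that for $j=0,\dots,K-1$ there is a parameter $u_j\in(y_{j-1},y_j)$ that belongs to an inner edge and satisfies $\|\sigma(u_j)-x\|\le4$. For $j=0$ this follows from (III) and Lemma 7(ii).

Given $u_j$, let $u_j^*$ be a parameter of the same inner edge at which that edge is closest to $x$. By convexity, $\sigma$ stays within distance $4$ of $x$ between $u_j$ and $u_j^*$. So (V) implies $u_j^*\in(y_{j-1},y_j)$. Put $u_{j+1}:=g(u_j^*)\in(y_j,y_{j+1})$. By (IV) and Lemma 7(iii), it has the required properties.

If $u_i$ and $u_j$ with $i<j$ belonged to the same edge, convexity would give $\|\sigma(y_i)-x\|\le4$, contrary to (V). Hence there are $K$ distinct inner edges. This contradicts Lemma 7 and proves the claim.

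The set $\{u\mid\|\sigma(u)-x\|<7\}$ meets each edge in an interval. So it has $q\le m$ connected components $J_1<\dots<J_q$. By (III), $h(s)$ lies in one of them whenever $h$ is $P_x$-good. If $q=0$ there is no such $h$, and we take $A_s:=P_x$ and $I_s:=\{0\}$.

Otherwise, for each $i<q$ choose a parameter $c_i$ between $J_i$ and $J_{i+1}$ with $\|\sigma(c_i)-x\|\ge7$. Let $i$ be the smallest index such that all $(P_x,D_x,f_{c_i})$-good alignments satisfy $h(s)<c_i$. If there is none, let $i:=q$. If $i>1$, the claim shows that all $(P_x,D_x,f_{c_{i-1}})$-good alignments satisfy $h(s)>c_{i-1}$.

Let $A_s:=(P_x,D_x,f_{c_{i-1}},f_{c_i})$, omitting undefined entries, and let $I_s$ be the closure of $J_i$. Every $A_s$-good $h$ satisfies $h(s)\in I_s$. The weight of $A_s$ is at most $4+474+2=480$, and $\sigma(I_s)$ lies in a ball of radius $7$. ∎

**Proof of Theorem 9.** We prove the following statement.

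$(\ast)$ *If every linear map of weight at most $1000$ has a good alignment, then $d_F(\tau,\sigma)\le54$.*

This implies the theorem. If $d_F(\tau,\sigma)=0$, take $A=0$. Otherwise scale the curves so that $d_F(\tau,\sigma)=55$. By $(\ast)$, some map $A$ of weight at most $1000$ has no good alignment. Then $d_F(A\tau,A\sigma)\ge1$, and $55A$ is the desired map.

*Cutting $\tau$.* From each edge of $\tau$ that contains a sparse point, choose the parameter of one such point. Add $0$ and $1$, and sort these parameters as $0=s_0<\dots<s_r=1$. Let $\tau_i$ be the restriction of $\tau$ to $[s_{i-1},s_i]$.

Suppose that $s\in(s_{i-1},s_i)$ and $\tau(s)$ is sparse. An edge through $s$ contains a chosen parameter, so it contains $s_{i-1}$ or $s_i$. It is therefore the edge on which $\tau_i$ starts or the one on which it ends. Let $W_i$ be spanned by the endpoints of these two edges and the subspace $W$ of Lemma 6. Then
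$$\dim W_i\le8m/K+4,\qquad\operatorname{dist}(p,W_i)\le12\ \text{ for all points }p\text{ of }\tau_i.\tag{VI}$$

*Cutting $\sigma$.* For $0<i<r$, let $A_i,I_i$ be the map and the interval that Lemma 8 provides for $s_i$. Let $A_0=A_r=0$, $I_0=\{0\}$ and $I_r=\{1\}$. These also satisfy the conclusion of that lemma.

For $l<i$, the hypothesis of $(\ast)$ provides an $(A_l,A_i)$-good $h$. Thus
$$\min I_l\le h(s_l)\le h(s_i)\le\max I_i.$$
Consequently $a_i:=\max_{l\le i}\min I_l$ belongs to $I_i$, and $0=a_0\le\dots\le a_r=1$. Let $\sigma_i$ be the restriction of $\sigma$ to $[a_{i-1},a_i]$, which may be a single point. It suffices to show $d_F(\tau_i,\sigma_i)\le54$ for each $i$.

*Comparing the pieces.* Let $z$ be a point of $\sigma_i$ that is farthest from $W_i$. Let $\Pi$ be the orthogonal projection onto the span of $W_i$ and $z$. By (VI), $\omega(\Pi)\le13$. So $(A_{i-1},A_i,\Pi)$ has weight at most $973$ and has a good alignment $h$. Let $\sigma'$ be the restriction of $\sigma$ to $[h(s_{i-1}),h(s_i)]$. Then $d_F(\Pi\tau_i,\Pi\sigma')\le1$.

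We also have $d_F(\sigma',\sigma_i)\le14$. To see this, let $u$ run through $[0,1]$, and traverse each of the two curves at the parameter of its domain that is closest to $u$. Whenever these two parameters differ, both lie between $a_{i-1}$ and $h(s_{i-1})$, or both lie between $a_i$ and $h(s_i)$. So both lie in $I_{i-1}$ or both lie in $I_i$.

It follows that $d_F(\Pi\tau_i,\Pi\sigma_i)\le15$. In particular, $z=\Pi z$ is within distance $15$ of $\Pi p$ for some point $p$ of $\tau_i$. Since $\Pi$ fixes $W_i$, (VI) gives $\operatorname{dist}(\Pi p,W_i)\le12$. Hence $\operatorname{dist}(z,W_i)\le27$. By the choice of $z$, the same bound holds for all points of $\sigma_i$. Therefore
$$d_F(\tau_i,\sigma_i)\le d_F(\tau_i,\Pi\tau_i)+d_F(\Pi\tau_i,\Pi\sigma_i)+d_F(\Pi\sigma_i,\sigma_i)\le12+15+27=54.\qquad∎$$

**Proof of Lemma 10.** Let $\ell:=2\lceil\log_2n\rceil$. Process the pairs of curves at positive distance in non-increasing order of distance. Select a pair $\{\tau,\sigma\}$ if all maps $A$ stored so far satisfy $d_F(A\tau,A\sigma)<d_F(\tau,\sigma)/\ell$. In that case, store the map that Theorem 9 provides for the pair. At the end, every pair at positive distance retains at least a $1/\ell$ fraction of its distance under some stored map.

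The selected pairs form a graph on $T$. Suppose that it has a cycle of length at most $\ell$. Let $\{\tau,\sigma\}$ be the edge of the cycle that was selected first, with distance $\Delta$ and map $A$. Every other edge of the cycle has distance at most $\Delta$ and was selected later. So its distance under $A$ is less than $\Delta/\ell$. The triangle inequality gives $d_F(A\tau,A\sigma)<\Delta$, a contradiction.

A graph with at most $n$ vertices and more than $2n$ edges has a subgraph of minimum degree at least $3$. If there is no cycle of length at most $\ell$, a breadth-first search of depth $\ell/2$ in this subgraph finds at least $1+3(2^{\ell/2}-1)>n$ vertices, which is impossible. Hence at most $2n$ maps $A_1,A_2,\dots$ are stored.

We combine them while keeping the operator norm small. Let $M_i:=A_i^\top A_i$, and choose $\lambda\in\Theta(K^2)$ with $M_i\preceq\lambda I$ for all $i$. For positive semidefinite $N$, let
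$$\varphi(N):=2\lambda N(\lambda I+N)^{-1}=2\lambda I-2\lambda^2(\lambda I+N)^{-1}.$$
Inversion reverses the semidefinite order, so $\varphi$ preserves it. Comparing eigenvalues gives $\varphi(N)\preceq2\lambda I$, $\varphi(N)\preceq2N$ and $\varphi(M_i)\succeq M_i$.

Choose $A'$ with $A'^\top A'=\varphi(\sum_iM_i)$. Then $\|A'\|\in O(K)$, $\|A'\|_{HS}^2\in O(nm/K)$, and $\|A'v\|\ge\|A_iv\|$ for all $i$ and $v$. The map $\ell A'$ has the required properties. ∎

**Proof of Lemma 11.** By appending zero rows we may assume that $A$ has at least three rows. For two edges $e,e'$ of curves in $T$, the vectors $A(p-p')$ with $p\in e$ and $p'\in e'$ lie in a three-dimensional subspace. There are at most $(nm)^2$ pairs of edges.

In an orthonormal basis of such a subspace, $G$ acts as a standard Gaussian matrix with columns $g_1,g_2,g_3\in\mathbb R^t$. Let $\delta_i$ be the distance from $g_i$ to the span of the other two columns. Every unit vector $a\in\mathbb R^3$ satisfies
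$$\Big\|\sum_ia_ig_i\Big\|\ge\max_i|a_i|\delta_i\ge\frac{\min_i\delta_i}{\sqrt3}.$$

Each $\delta_i^2$ is $\chi^2$-distributed with $\nu:=t-2$ degrees of freedom. The Chernoff bound gives $\Pr[\delta_i^2\le\gamma\nu]\le(\mathrm e\gamma)^{\nu/2}$ for $0<\gamma<1$. Take $\gamma:=\mathrm e^{-1}(12(nm)^2)^{-2/\nu}$. By a union bound, with probability at least $3/4$ all points $p,p'$ on curves of $T$ satisfy
$$\|GA(p-p')\|\ge\sqrt{\gamma\nu/3}\;\|A(p-p')\|.\tag{VII}$$
Since $\nu\ge t/3$, the factor in (VII) is in $\Omega(\sqrt t\,(nm)^{-2/\nu})$.

For fixed matrices $S,A$ and a standard Gaussian matrix $G$, it holds that $\mathbb E\|SGA\|\le\|S\|\|A\|_{HS}+\|S\|_{HS}\|A\|$ (Halko et al., 2011, Proposition 10.1). We take $S=I$. By Markov's inequality, with probability at least $1/2$,
$$\|GA\|\le2\big(\|A\|_{HS}+\sqrt t\,\|A\|\big).\tag{VIII}$$

Both events hold with probability at least $1/4$. As $GA=GA\Pi_U$, we then have
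$$\sqrt{\gamma\nu/3}\;d_F(A\tau,A\sigma)\le d_F(GA\tau,GA\sigma)\le\|GA\|\cdot d_F(\Pi_U\tau,\Pi_U\sigma),$$
and (VIII) completes the proof. ∎

**Proof of Theorem 12.** Lemma 11 with $A=I$ gives the first term of the minimum. For the second, let $K:=\lfloor\min\{m,nm/t\}^{1/3}\rfloor\ge1$, and apply Lemma 11 to the map of Lemma 10. The loss is in
$$O\Big((nm)^{2/(t-2)}\Big(K+\sqrt{\frac{nm}{Kt}}\Big)\log n\Big).$$
If $t\ge n$, both summands are in $O((nm/t)^{1/3})$. If $t\le n$, both are in $O(m^{1/3}\sqrt{n/t})$. Finally, $2/(t-2)\le6/t$, so $(nm)^{2/(t-2)}\le64$ for $t\ge\log_2(nm)$. ∎

**Proof of Corollary 13.** Fréchet distances can be computed in polynomial time (Alt and Godau, 1995). Given the maps of Theorem 9, Lemmas 10 and 11 need only such computations, linear algebra and Gaussian samples. So it suffices to find such a map for one pair, scaled to $d_F(\tau,\sigma)=55$.

On an edge of $\tau$, the points within distance $4$ of a given subspace form a closed interval, which is found by solving a quadratic inequality. The crowded parameters therefore form $O(m^2)$ computable closed intervals, and we can choose $s_0,\dots,s_r$. By convexity, the search in Lemma 6 only has to inspect the endpoints of these intervals. It takes $O(d\log(2+\Phi))$ steps.

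For each $s_i$, the proof of Lemma 8 picks $(A_i,I_i)$ from at most $m$ explicit candidates. In the proof of Theorem 9, convexity allows $z$ to be a vertex of $\sigma$ or the image of an endpoint of a candidate interval. So the hypothesis of $(\ast)$ is only used for maps from an explicit list of polynomial length, all of weight at most $1000$. Some map $A$ in this list satisfies $d_F(A\tau,A\sigma)\ge1$. We find it by testing them all, and return $55A$. ∎

**Proof of Theorem 14.** Let $\delta$ be larger than the supremum in the statement. For every unit vector $\theta$, fix $h_\theta\in\mathcal H$ with $|\langle\theta,\tau(s)-\sigma(h_\theta(s))\rangle|\le\delta$ for all $s$. We show that $d_F(\tau,\sigma)\le3m\delta$.

*Clocks.* Let $V_\theta(\tau,s)$ be the total variation of $\langle\theta,\tau\rangle$ on $[0,s]$. It is a sum of at most $m-1$ absolute increments. The corresponding increments of $\langle\theta,\sigma\circ h_\theta\rangle$ differ from these by at most $2\delta$ each, and their absolute values sum to at most $V_\theta(\sigma,h_\theta(s))$. Together with the symmetric argument, this gives
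$$|V_\theta(\tau,s)-V_\theta(\sigma,h_\theta(s))|\le2(m-1)\delta.\tag{IX}$$

For $p=(s,a)\in[0,1]^2$, let
$$v(p):=\tau(s)-\sigma(a),\qquad C_\theta(p):=V_\theta(\tau,s)-V_\theta(\sigma,a).$$
The function $C_\theta(p)$ is continuous in $(\theta,p)$ and even in $\theta$. It is non-decreasing in $s$ and non-increasing in $a$.

If $|\langle\theta,v(p)\rangle|\ge2m\delta$, then the variation of $\langle\theta,\sigma\rangle$ between $a$ and $h_\theta(s)$ is at least $(2m-1)\delta$. With (IX) we obtain
$$|\langle\theta,v(p)\rangle|\ge2m\delta\quad\Longrightarrow\quad\operatorname{sign}C_\theta(p)=\operatorname{sign}(h_\theta(s)-a)\ne0.\tag{X}$$

*Signs.* Call $p$ *forbidden* if $\|v(p)\|\ge3m\delta$. For such $p$, the unit vectors that satisfy the premise of (X) form two antipodal spherical caps. Each cap is connected and $C_\theta(p)$ is even in $\theta$, so the sign in (X) is the same for all of them. This splits the forbidden points into two sets $F^+$ and $F^-$. Evaluating the sign at $\theta=v(p)/\|v(p)\|$ shows that both are compact. Define the compact sets
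$$\begin{aligned}G^+&:=\{(s,a)\in[0,1]^2\mid s\ge s',\ a\le a'\text{ for some }(s',a')\in F^+\},\\G^-&:=\{(s,a)\in[0,1]^2\mid s\le s',\ a\ge a'\text{ for some }(s',a')\in F^-\}.\end{aligned}$$

Suppose that they intersect. Then there are $p=(s,a)\in F^+$ and $p'=(s',a')\in F^-$ with $s\le s'$ and $a\ge a'$. A suitable angle bisector $\theta$ of the lines spanned by $v(p)$ and $v(p')$ makes an angle of at most $\pi/4$ with both. Since $3/\sqrt2>2$, it satisfies the premise of (X) at both points. Then $0<C_\theta(p)\le C_\theta(p')<0$, which is impossible. So $G^+$ and $G^-$ are disjoint.

By (X), points of $F^+$ have $s>0$ and $a<1$, and points of $F^-$ have $s<1$ and $a>0$. Hence neither $G^+$ nor $G^-$ contains $(0,0)$ or $(1,1)$.

*The alignment.* Choose $\eta>0$ smaller than the distances between any two of the sets $G^+$, $G^-$ and $\{(0,0),(1,1)\}$. Distances to an empty set are infinite. For $p=(s,a)$, let
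$$\psi(p):=\max\{0,\eta-\operatorname{dist}(p,G^+)\}-\max\{0,\eta-\operatorname{dist}(p,G^-)\}+\tfrac\eta2(s-a).$$
This function is continuous, strictly increasing in $s$ and strictly decreasing in $a$. It vanishes at $(0,0)$ and $(1,1)$. Hence it has exactly one zero on each horizontal and each vertical section of the square, and its zero set is the graph of some $h\in\mathcal H$.

We have $\psi\ge\eta/2$ on $F^+$ and $\psi\le-\eta/2$ on $F^-$. So the graph of $h$ contains no forbidden point, and $d_F(\tau,\sigma)\le3m\delta$. ∎

**Proof of Lemma 15.** For $r=1$, the curve $\sigma$ is constant and the empty maximum is $0$.

An alignment of cost less than $1/2$ maps the $r$ tips of $\tau$ to points of norm more than $1/2$. It maps the visits to the origin between them to points of norm less than $1/2$. This is impossible, because $\{u\mid\|\sigma(u)\|>1/2\}$ has only $r-1$ components.

For the upper bound, let $j$ minimize $\|Av_j\|$. Traverse the first $j-1$ spikes of both curves together. Let $\sigma$ pause at the origin while $\tau$ traverses spike $j$. For $j\le i<r$, traverse spike $i+1$ of $\tau$ together with spike $i$ of $\sigma$. ∎

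**Proof of Theorem 16.** Let $p:=\min\{\lfloor n/2\rfloor,d\}$, and define
$$k^*:=m^{2/3}\max\{1,t/p\}^{1/3},\qquad k:=\big\lfloor\min\{k^*,\,d/p,\,m/3\}\big\rfloor\ge1,\qquad q:=\Big\lfloor\frac m{3k}\Big\rfloor\ge1.$$

Take $p$ mutually orthogonal $k$-dimensional subspaces of $\mathbb R^d$, each with an orthonormal basis. In each of them, join consecutive basis vectors by quarter circles, and divide every quarter circle into $q$ equal arcs. This gives $r=(k-1)q+1$ unit vectors, among them the basis. Consecutive vectors have distance at most $\pi/(2q)\le10k/m$. The two curves of Lemma 15 have at most $2r+1\le3kq\le m$ vertices. Let $T$ consist of these $p$ pairs of curves.

Let $\dim U\le t$. The sum of $\|\Pi_Ub\|^2$ over all $pk$ basis vectors $b$ is at most $t$. So for one of the $p$ subspaces, the sum over its basis is at most $t/p$. One of its basis vectors then satisfies $\|\Pi_Ub\|\le\sqrt{t/(pk)}$. Also, the restriction of $\Pi_U$ to this subspace has operator norm at most $\min\{1,\sqrt{t/p}\}$. By Lemma 15, the loss of $U$ is at least
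$$\frac12\min\Big\{\sqrt{\frac{pk}t},\ \frac m{10k}\max\big\{1,\sqrt{p/t}\big\}\Big\}.\tag{XI}$$

Substituting $k^*$ for $k$ turns the two terms of the minimum into $\beta(p)$ and $\beta(p)/10$. We have $k\le k^*$ and $k\ge\frac12\min\{k^*,d/p,m/3\}$. So (XI) is in
$$\Omega\Big(\min\big\{\beta(p),\ \sqrt{d/t},\ \sqrt{pm/t}\big\}\Big).$$

If $p=d$, all three terms are at least $\sqrt{d/t}$. Otherwise $p\ge n/3$. Then $\beta(p)\ge\beta(n)/\sqrt3$, and also $\sqrt{pm/t}\ge\beta(n)/\sqrt3$ because $t\le nm$. This proves the first statement.

For the second statement, let $t\in\{1,2\}$ and $r:=\lfloor(m-1)/2\rfloor$. There are unit vectors $v_1,\dots,v_r\in\mathbb R^{t+1}\subseteq\mathbb R^d$ and an $\varepsilon\in O(r^{-1/t})$ such that consecutive vectors have distance at most $\varepsilon$, and every unit vector of $\mathbb R^{t+1}$ is within distance $\varepsilon$ of some $v_i$. For $t=1$, walk around the circle. For $t=2$, walk up and down $\Theta(\sqrt r)$ equally spaced meridians.

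If $\dim U\le t$, the kernel of $\Pi_U$ contains a unit vector of $\mathbb R^{t+1}$. Hence $\min_i\|\Pi_Uv_i\|\le\varepsilon$. By Lemma 15, the loss is at least $1/(2\varepsilon)\in\Omega(m^{1/t})$. ∎
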